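\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On Order-Optimal Online and Retention-Aware Caching with Heterogeneous User Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Caches carried by vehicles relieve the backhaul, but every copy has a cost that grows with its retention time. Ahani and Yuan minimized the total cost for equal contact rates, known and constant demand, and caches that are filled once. We study the online problem, in which rates and demands vary arbitrarily, are known only within a forecast window, and caches can be rewritten at a cost. Let $\Lambda\ge2$ bound a requester's expected number of contacts per slot, and let $N\ge1$ be the break-even retention time measured in forecast windows. Suppose that contents have equal size, storage costs are convex, and each requester's squared per-slot contact rates sum to at most one. We prove that the best randomized competitive ratio against the optimal time-varying schedule is
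\[
\Theta\Big(\min\Big\{N,\sqrt{N\ln\big(1+\tfrac{\Lambda^2}{N\ln^2\Lambda}\big)}\Big\}\Big).
\]
This ratio is always $O(\Lambda/\ln\Lambda)$, whatever the numbers of vehicles and contents and the cache sizes. The algorithm also handles unequal content sizes, given spare room for two contents per cache. For identical helpers with a common rate of at most one contact per slot, we show that the best ratio drops to $\Theta(1+\ln\min\{N,\Lambda\})$. Finally, for large $N$, the best ratio becomes exponential in $\Lambda$ if either randomization or the condition on the squared rates is given up.
\end{abstract}

\section{Introduction}
A vehicle that stores a content can hand it to the vehicles it meets, which saves a download over the backhaul. The saving has a price, since memory rental and flash wear both grow with the retention time \cite{SA}. An operator must therefore choose which contents each vehicle carries and when they are replaced. In practice, the vehicles move differently, and demand can be predicted only for a short time ahead.

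The study in \cite{AY} combined retention cost with Poisson contacts and found the optimum in polynomial time. It assumes known and constant demand and a single filling of the caches. It leaves unequal contact rates, cache sizes, and content sizes for future work. The works in \cite{Deng,Wang} allow unequal rates but compute one placement for a known demand, and \cite{AYS} schedules the updates of a single cache offline. For unknown demand, the regret bounds in \cite{SNI} compare with a fixed placement. Competitive analysis compares with the best time-varying schedule. For a single cache of size $s$, the optimal randomized ratio is $\Theta(\log s)$ \cite{Fiat,BBN}, and a charge for cache usage was added in \cite{LS}. These results do not cover a request that any of several overlapping caches may serve.

The closest general results concern fractional online optimization. The authors of \cite{BCN} used shifted entropic regularization for covering problems with switching costs. The study in \cite{BBLS} admits packing constraints too. It violates them by a factor $1+\epsilon$ and has ratio $O(\epsilon^{-1}\log(d/\epsilon))$, where the sparsity $d$ would here be the number of helpers. It also gives a lower bound nearly linear in $1/\epsilon$. With forecasts, the guarantee of \cite{Lin} is linear in the quantity that we call $N$, and \cite{Shi} combines forecasts with regularization for covering constraints. To our knowledge, the optimal ratio for caching with mobile helpers has not been determined. Our contributions are the following, all for convex storage costs.

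\begin{itemize}
\item We formulate the online problem with rewriting and with all three kinds of heterogeneity named in \cite{AY}.
\item We determine its randomized competitive ratio up to an absolute constant, for equal content sizes and squared contact rates of bounded sum.
\begin{itemize}
\item Our algorithm has no dependence on the network size, and its ratio is $O(\sqrt{N\ln\Lambda})$ as well as $O(\Lambda/\ln\Lambda)$. It allows unequal content sizes if the caches are large or have spare room for two contents (Theorem~\ref{th:upper}).
\item A matching lower bound holds for every storage cost function and every window length, even when the rates are constant in time and known (Theorem~\ref{th:lower}).
\end{itemize}
\item For the homogeneous network of \cite{AY}, with at most one expected contact per pair and slot, we prove that the optimal ratio is only logarithmic (Theorem~\ref{th:hom}). We also show that randomization and a bound on the squared rates are both needed in general (Theorem~\ref{th:need}).
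\end{itemize}

\section{System Model and Problem Formulation}
\subsection{System Model}
The network has a server, a set of requesters, $H$ helpers, and $C$ contents. Content $c$ has size $m_c\in(0,1]$, and helper $h$ has capacity $s_h$. By \emph{equal sizes} we mean that every $m_c=1$ and every $s_h$ is an integer. There are $T$ slots of duration $\delta$, and the caches start empty.

In slot $t$, requester $r$ has demand $w_{rct}\ge0$ for content $c$. It meets the helpers by independent Poisson processes of rates $\lambda_{rht}$. We write $\mu_{rht}=\lambda_{rht}\delta$ and assume known bounds $\Lambda\ge2$ and $\sigma>0$ with
\begin{equation}
\sum_h\mu_{rht}\le\Lambda,\qquad \sum_h\mu_{rht}^2\le\sigma^2\qquad\text{for all }r,t.
\end{equation}
The value of $\sigma$ is small when the contacts are spread over many helpers. For example, one can take $\sigma=1$ if all $\mu_{rht}\le1/\Lambda$.

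\subsection{Cost Model}
A \emph{copy} is a content written to a helper and kept for some consecutive slots. A \emph{schedule} is a set of copies, where copies of the same content at the same helper do not overlap. Its \emph{holdings} $x_{hct}\in\{0,1\}$ indicate whether $h$ has $c$ in slot $t$. They must satisfy $\sum_cm_cx_{hct}\le s_h$. A requester that meets no holder downloads from the server, so the downloading cost is
\begin{equation}
D(x)=\sum_{r,c,t}w_{rct}\exp\Big(-\sum_h\mu_{rht}x_{hct}\Big).
\end{equation}
We call $\sum_h\mu_{rht}x_{hct}$ the \emph{exponent} of the request.

A copy of $c$ kept at $h$ for $\ell$ slots costs $m_cF_h(\ell)$, where
\begin{equation}
F_h(\ell)=\beta_h+\alpha\sum_{j=1}^{\ell}f_h(j),\qquad F_h(1)>0.
\end{equation}
Here $\beta_h\ge0$ is the writing cost, $\alpha\ge0$, and $f_h\ge0$ is nondecreasing, so $F_h$ is convex. The cost of a schedule is $D(x)$ plus the costs of its copies. The \emph{break-even retention time} is
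\[
\tau_h=\sup\{\ell\in\mathbb N:F_h(\ell)\le2F_h(1)\}\in[1,\infty].
\]
For $f_h(j)=j^2$, as in the simulations of \cite{AY}, and $\beta_h\gg\alpha$, it is about $(3\beta_h/\alpha)^{1/3}$. The problem of \cite{AY} has identical helpers, equal sizes and rates, constant demand, $\beta_h=0$, and all copies starting in slot 1.

\subsection{Problem Formulation}
An online algorithm with window $W\ge1$ decides slot $t$ knowing the demands and rates of the slots up to $t+W-1$. Let $\OPT$ be the least cost of any schedule. An algorithm has \emph{competitive ratio} $\varrho$ if, for every input fixed in advance, its expected cost is at most $\varrho\,\OPT$ plus a constant independent of $T$ and the demands. This constant is zero for our algorithms and arbitrary in our lower bounds.

Put $N=\max\{1,\max_h\tau_h/W\}$ and $B=\Lambda/\ln\Lambda$, and define
\begin{equation}
\rho(N,\Lambda)=\min\Big\{N,\sqrt{N\ln(1+B^2/N)}\Big\},
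\end{equation}
with $\rho(\infty,\Lambda)=B$. Note that $1\le\rho\le B$ and $B\ge\sqrt\Lambda$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. As is customary, convex programs are taken to be solved exactly.

\section{Problem Analysis}
We first replace the costs of the copies by a simpler function, and then solve the fractional problem online. For $i=(h,c)$, let $b_i=m_cF_h(1)$ and $\tau_i=\tau_h$. For any nonnegative trajectory $x$ with $x_{i0}=0$, let
\[
A(x)=\sum_{i,t}b_i\Big[(x_{it}-x_{i,t-1})^++\frac{x_{it}}{\tau_i}\Big].
\]
This function is convex and subadditive.

\begin{lemma}\label{le:affine}
The copies of a schedule with holdings $x$ cost at least $A(x)/2$. Conversely, any holdings $x$ can be realized online by copies costing at most $2A(x)$.
\end{lemma}
\begin{proof}
For $\ell>\tau_h$, convexity and $F_h(\tau_h+1)>2F_h(1)$ give
\[
F_h(\ell)\ge F_h(1)\big(1+(\ell-1)/\tau_h\big)\ge F_h(1)\ell/\tau_h.
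\]
Hence $2F_h(\ell)\ge F_h(1)(1+\ell/\tau_h)$ for all $\ell$. Summing over the copies proves the first claim. For the second, rewrite a held content whenever its copy has been kept for $\tau_h$ slots. A holding interval of length $\ell$ then uses at most $1+\ell/\tau_h$ copies, each costing at most $2b_i$.
\end{proof}

The second bound remains valid if the retention time must be fixed and paid for at the time of writing, since one can always choose $\tau_h$.

Divide time into \emph{frames} of $W$ slots, padding the last frame with zero demand. Within a frame, we write the fractional holdings as $x_{it}=z_i+u_{it}$. The \emph{persistent} part $z$ is constant over the frame. The \emph{transient} part $u$ is zero outside the frame, so it is written from scratch. The constraints are
\begin{equation}\label{eq:feas}
z,u\ge0,\quad z_i+u_{it}\le1,\quad \sum_cm_c(z_{hc}+u_{hct})\le s_h.
\end{equation}

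Fix parameters $\gamma\ge1$ and $\theta,\eta>0$. Let $\zeta=\eta$ if $\theta<1$, and $\zeta=0$ otherwise. In the latter case $\zeta N$ is read as $0$. With $\KL(y,y')=y\ln(y/y')-y+y'\ge0$, define
\begin{align*}
P(z,u)&=A(u)+\sum_ib_i(W/\tau_i+\zeta)z_i,\\
R(z,z')&=\frac1\eta\sum_ib_i\,\KL(z_i+\theta,z_i'+\theta).
\end{align*}
The regularizer $R$ is the shifted entropy of \cite{BCN}. Let $D_k$ be the part of $D$ that belongs to frame $k$.

\begin{algorithm}
\caption{Fractional online caching}
\label{alg:frac}
\begin{algorithmic}[1]
\STATE $z^0\leftarrow0$
\FOR{each frame $k=1,2,\dots$}
\STATE Let $(z^k,u^k)$ minimize, subject to \eqref{eq:feas},\\
\qquad$\gamma D_k(z+u)+P(z,u)+R(z,z^{k-1})$
\STATE Output $x_{it}=z_i^k+u_{it}^k$ for the slots of frame $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis charges a rise of a large $z_i$ to the regularizer and the storage cost. It charges a rise of a small $z_i$ to the downloading cost. The second charge is what makes the bound independent of the network size.

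\begin{lemma}\label{le:frac}
Let $\kappa=2\theta\eta\Lambda$. For any feasible binary holdings $x^*$, the output of Algorithm~\ref{alg:frac} satisfies
\begin{multline*}
\gamma D(x)+A(x)\le\gamma e^{\kappa}D(x^*)\\
+\Big(2+\zeta N+\frac{\ln(1+1/\theta)}{\eta}\Big)A(x^*).
\end{multline*}
\end{lemma}
\begin{proof}
Write $D_k,P_k,R_k$ for the values attained by the algorithm in frame $k$.

\emph{Step 1: writing the persistent part.} Fix $k$, and let $z=z^k$ and $z'=z^{k-1}$. Put $g_i=-\gamma\,\partial D_k/\partial z_i\ge0$. Then $\sum_ig_i\le\Lambda\gamma D_k$. Consider $i$ with $z_i>z_i'$, and put $y=z_i+\theta$ and $y'=z_i'+\theta$.

Suppose that $z_i\le\theta$. Decreasing $z_i$ preserves \eqref{eq:feas}, so optimality gives $b_i\ln(y/y')\le\eta g_i$. Therefore
\[
b_i(y-y')\le b_iy\ln(y/y')\le2\theta\eta g_i.
\]
Suppose instead that $z_i>\theta$. Then $\theta<1$ and $y\le2z_i$. Since $\KL(y,y')\ge(y-y')^2/(2y)$, we get
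\[
y-y'\le\frac{(y-y')^2}{2\eta y}+\frac{\eta y}2\le\frac{\KL(y,y')}{\eta}+\zeta z_i.
\]
Thus $\sum_ib_i(z_i-z_i')^+\le\kappa\gamma D_k+R_k+\zeta\sum_ib_iz_i$. By the subadditivity of $A$,
\begin{equation}\label{eq:own}
\gamma D(x)+A(x)\le\sum_k\big[(1+\kappa)\gamma D_k+P_k+R_k\big].
\end{equation}

\emph{Step 2: splitting $x^*$.} Let $z_i^{*k}$ be the minimum of $x^*_{it}$ over frame $k$, and let $u^{*k}=x^*-z^{*k}$ in that frame. This pair satisfies \eqref{eq:feas}. We claim that, for any numbers $v_i^k\in[0,V]$,
\begin{multline}\label{eq:split}
\sum_kP(z^{*k},u^{*k})+\sum_{k,i}b_iz_i^{*k}(v_i^k-v_i^{k-1})\\
\le(2+\zeta N+V)A(x^*).
\end{multline}
Indeed, a maximal holding interval of length $\ell$ consists of at most one run of whole frames and at most two transient pieces. It contributes at most $b_i(2+\ell/\tau_i+\zeta\ell/W)$ to the first sum. By telescoping, it contributes at most $b_iV$ to the second. Its contribution to $A(x^*)$ is $b_i(1+\ell/\tau_i)$, and $\tau_i\le NW$, so \eqref{eq:split} follows.

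\emph{Step 3: comparison.} Let $a$ and $a^*$ be the exponents of a request under $x$ and $x^*$, and put $v_i^k=\eta^{-1}\ln(1+z_i^k/\theta)$. As $P$ is convex, optimality in the direction of $(z^{*k},u^{*k})$ gives
\begin{multline*}
\gamma\sum we^{-a}(a^*-a)+P_k\le P(z^{*k},u^{*k})\\
+\sum_ib_i(z_i^{*k}-z_i^k)(v_i^k-v_i^{k-1}),
\end{multline*}
where the first sum runs over the requests of frame $k$. The inequality $e^y\ge1+y$ at $y=\kappa+a-a^*$ yields
\[
e^{-a}(a^*-a)\ge(1+\kappa)e^{-a}-e^{\kappa}e^{-a^*}.
\]
Inserting this and adding $R_k$ to both sides, we obtain
\begin{multline*}
(1+\kappa)\gamma D_k+P_k+R_k\le\gamma e^\kappa D_k(x^*)+P(z^{*k},u^{*k})\\
+\sum_ib_i\big[(z_i^{*k}+\theta)(v_i^k-v_i^{k-1})-(z_i^k-z_i^{k-1})/\eta\big].
\end{multline*}
Now sum over $k$. The terms in brackets that do not contain $z^*$ telescope to $(\theta\ln(1+z_i/\theta)-z_i)/\eta\le0$, where $z$ is the last persistent part. The lemma follows from \eqref{eq:own} and \eqref{eq:split} with $V=\eta^{-1}\ln(1+1/\theta)$.
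\end{proof}

\begin{lemma}\label{le:tune}
Let $\rho=\rho(N,\Lambda)$ and $\gamma\ge1$. A deterministic online algorithm produces feasible fractional holdings $x$ such that, for all feasible binary $x^*$,
\[
\gamma D(x)+A(x)\le O(\gamma\sqrt\rho)\,D(x^*)+O(\rho)\,A(x^*).
\]
\end{lemma}
\begin{proof}
Suppose first that $\rho=N$. Run Algorithm~\ref{alg:frac} with $z$ fixed at zero, and compare each frame with $u=x^*$. A holding interval of length $\ell$ meets at most $2+\ell/W$ frames. Hence
\begin{equation}\label{eq:frames}
\gamma D(x)+A(x)\le\gamma D(x^*)+(2+N)A(x^*).
\end{equation}

Suppose next that $N\ge B^2$, so that $\rho\ge B\sqrt{\ln2}$. Use Lemma~\ref{le:frac} with $\theta=1$ and $\eta=1/(8B)$. Then $\zeta=0$ and $e^\kappa=\Lambda^{1/4}\le\sqrt B$, and the coefficient of $A(x^*)$ is $O(B)$.

In the remaining case, $\rho=\sqrt{Ng}$ with $g=\ln(1+B^2/N)>\ln2$. Take
\[
\eta=\sqrt{g/N},\qquad\theta=\ln(eN)/(8\eta\Lambda).
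\]
Then $e^\kappa=(eN)^{1/4}=O(\sqrt\rho)$ and $\zeta N\le\rho$. Moreover, $\ln\Lambda\le2\ln B\le g+\ln N$, and so
\[
\frac1\theta=8\sqrt g\,\frac B{\sqrt N}\,\frac{\ln\Lambda}{\ln(eN)}\le8\sqrt g\,e^{g/2}(1+g).
\]
Hence $\eta^{-1}\ln(1+1/\theta)=O(g/\eta)=O(\rho)$.
\end{proof}

\section{The Overall Algorithm and Optimality}
\subsection{Online Rounding}
We represent fractional holdings by $Q$ integral caches. The idea of repairing a distribution over cache states comes from randomized paging \cite{BBK,BBN}.

\begin{lemma}\label{le:round}
Let numbers $y_{ct}\in[0,Q]$ arrive online, with $y_{c0}=0$ and $\sum_cm_cy_{ct}\le Qs$. One can maintain $Q$ caches such that:
\begin{enumerate}
\item content $c$ is in $n_{ct}\in(y_{ct}-2,y_{ct}]$ of them;
\item every load is at most $s+2$, and at most $s$ for equal sizes;
\item the total volume written is at most $2\sum_{c,t}m_c(y_{ct}-y_{c,t-1})^+$.
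\end{enumerate}
\end{lemma}
\begin{proof}
Let $n_{c0}=0$, and let $n_{ct}$ be the integer in $(y_{ct}-2,y_{ct}]$ nearest to $n_{c,t-1}$. When $n_c$ rises from below $j$ to at least $j$, we have $y_c\ge j+1$. At the start, and whenever $n_c$ falls below $j$, we have $y_c<j$. Each such rise therefore corresponds to a separate upward crossing of $[j,j+1]$ by $y_c$. So the total rise of $n_c$ is at most that of $y_c$.

In each slot, delete and insert contents arbitrarily to reach the counts $n_{ct}$. Put $d=0$ for equal sizes and $d=1$ otherwise. While some cache has load above $s+2d$, take a cache with load below $s$. One exists because the average load is at most $s$. The first cache holds a content $c$ that the second lacks, and we move it there.

Such a move lowers $\sum(\text{load}-s-d)^+$ by exactly $m_c$. An insertion of $c$ raises this sum by at most $m_c$, and a deletion does not raise it. Hence the process stops, and the volume moved is at most the volume inserted.
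\end{proof}

\subsection{Algorithm Description and Optimality}
Algorithm~\ref{alg:all} combines the preceding steps. Each helper makes a single random choice.

\begin{algorithm}
\caption{The online caching algorithm}
\label{alg:all}
\begin{algorithmic}[1]
\STATE $\gamma\leftarrow e^{4+\sigma^2/8}$, $Q\leftarrow\lceil\Lambda\rceil$
\STATE Each helper independently picks one of its $Q$ virtual caches uniformly at random
\FOR{each slot $t$}
\STATE Obtain $x_{hct}$ from Lemma~\ref{le:tune}, and set $\tilde x_{hct}\leftarrow x_{hct}$
\IF{sizes are unequal and all $s_h\ge\Lambda$}
\STATE $\tilde x_{hct}\leftarrow(1-2/\Lambda)x_{hct}$
\ENDIF
\STATE Each helper $h$ updates its virtual caches by Lemma~\ref{le:round}, with $y_{ct}=Q\tilde x_{hct}$
\STATE Each helper realizes its chosen cache by Lemma~\ref{le:affine}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
The expected cost of Algorithm~\ref{alg:all} is
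\[
O\big(\rho(N,\Lambda)+e^{\sigma^2/4}\big)\cdot\OPT.
\]
It respects the capacities if sizes are equal or if all $s_h\ge\Lambda$. Otherwise it uses capacity at most $s_h+2$, while $\OPT$ refers to capacity $s_h$.
\end{theorem}
\begin{proof}
The capacity claims follow from Lemma~\ref{le:round}. We apply it with $s=s_h$, or with $s=s_h-2\ge(1-2/\Lambda)s_h$ when $x$ is scaled.

Let $X$ be the resulting holdings. They are independent across helpers. By Lemma~\ref{le:round}, $x_{hct}-4/\Lambda\le\E X_{hct}\le x_{hct}$ and $\E A(X)\le2A(x)$. Hoeffding's lemma gives $\E e^{-\mu Y}\le e^{-\mu\E Y+\mu^2/8}$ for any $Y\in[0,1]$. Multiplying over the helpers, we get $\E D(X)\le\gamma D(x)$.

By Lemma~\ref{le:affine}, the expected cost is thus at most $\gamma D(x)+4A(x)$. Apply Lemma~\ref{le:tune} to optimal holdings $x^*$, for which $D(x^*)+A(x^*)/2\le\OPT$. The ratio is $O(\rho+e^{\sigma^2/8}\sqrt\rho)=O(\rho+e^{\sigma^2/4})$.
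\end{proof}

We next show that the term $\rho$ cannot be improved. The construction hides a placement that is slightly better than average for many successive demands. An online algorithm must pay to recreate this advantage each time. Majorities over blocks of random bits play a similar role in regret lower bounds \cite{BPS}.

\begin{theorem}\label{th:lower}
Fix any cost function $F$, common to all helpers, and any window $W$. Let $0<\epsilon\le1$, $\epsilon\Lambda\ge2$, and $H\ge2\Lambda^4$. There is a network of $H$ helpers with equal sizes, $s_h=1$, and known, time-invariant rates
\[
\mu_{rh}\in\{(1-\epsilon)\Lambda/H,\ \Lambda/H\},
\]
on which every randomized online algorithm has ratio $\Omega(\rho(N,\epsilon\Lambda))$.
\end{theorem}
\begin{proof}
Normalize $F(1)=1$, and put $B'=\epsilon\Lambda/\ln(\epsilon\Lambda)$. We may assume $N=\tau/W>1$ and $B'\ge12$, since otherwise the claimed bound is a constant. Take an integer $k\ge1$ and an odd integer $q\geq1$ with
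\begin{equation}\label{eq:kq}
kq\le N,\qquad 6\cdot2^k\sqrt q\le B'.
\end{equation}
We first prove that the ratio is at least $k\sqrt q/30$.

\emph{Construction.} Let $n=kq$, and note that $n\le\Lambda^2$. Split $\{1,\dots,n\}$ into $k$ blocks of size $q$, and let $i(j)$ be the block containing $j$. The contents are the $C=2^k$ strings $c\in\{0,1\}^k$. Each helper has a label $a\in\{0,1\}^n$, to be fixed below. The requesters are the pairs $(j,y)$ with $j\le n$ and $y\in\{0,1\}$. Requester $(j,y)$ has the higher rate with exactly those helpers that have $a_j=y$.

Time consists of independent \emph{phases} of $nW$ slots. Each phase has a uniformly random secret $\xi\in\{0,1\}^n$. \emph{Round} $j$ is slot $jW$ of the phase. In it, each content $c$ has demand $w$ from requester $(j,\xi_j\oplus c_{i(j)})$. There is no other demand.

Call a helper \emph{matched} in round $j$ if it holds a content $c$ with $a_j=\xi_j\oplus c_{i(j)}$. If a fraction $p$ of the helpers is matched, the average of the $C$ exponents is at most
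\[
\psi(p)=\Lambda(1-\epsilon+\epsilon p)/C.
\]

\emph{Offline cost.} Throughout a phase, let each helper hold the content whose $i$th bit is the majority of $a_j\oplus\xi_j$ over block $i$. For a uniformly random label, this content is uniform. Given the content, the helper is matched in each round with probability $\frac12+\Delta$, where
\[
\Delta=\frac{\E|Z_q|}{2q}\ge\frac1{3\sqrt q}.
\]
Here $Z_q$ is a sum of $q$ independent random signs, and we used Khintchine's inequality $\E|Z_q|\ge\sqrt{q/2}$.

Draw the labels independently. For fixed $(\xi,c,j)$, the exponent is an average of $H$ independent variables in $[0,\Lambda]$ with mean $\psi^*=\psi(\frac12+\Delta)$. By Hoeffding's inequality, it is below $\psi^*-1$ with probability at most $e^{-2H/\Lambda^2}\le e^{-4n}$. There are at most $8^n$ triples. We can therefore fix labels for which all these exponents are at least $\psi^*-1$.

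Set $w=He^{\psi^*}/(nC)$. Downloading then costs at most $eH$ per phase. Each copy costs at most $2$, because $nW\le\tau$. The offline cost is thus at most $5H$ per phase.

\emph{Online cost.} Consider round $j$. The algorithm's holdings $W$ slots earlier are independent of $\xi_j$. If they were kept, the expected matched fraction would be at most $\frac12$. Let $\bar p$ be the actual expected matched fraction.

If $\bar p\ge\frac12+\frac\Delta2$, the expected number of copies begun in these $W$ slots is at least $H\Delta/2\ge Hk\sqrt q/(6n)$. Each costs at least $1$. Otherwise, by Jensen's inequality and \eqref{eq:kq}, the expected downloading cost of the round is at least
\[
Cwe^{-\psi(\bar p)}\ge\frac Hn\exp\Big(\frac{\epsilon\Lambda\Delta}{2C}\Big)\ge\frac Hn\,\epsilon\Lambda\ge\frac Hn\,k\sqrt q.
\]
So a phase has expected cost at least $Hk\sqrt q/6$. Taking many phases and averaging over the secrets proves the bound $k\sqrt q/30$.

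\emph{Choice of $k$ and $q$.} We may allow any real $q\ge1$, since rounding down to an odd integer loses a factor of at most $\sqrt3$. If $N\ge B'^2/144$, take $k=1$ and $q=B'^2/144$. Then $k\sqrt q=B'/12\ge\rho(N,\epsilon\Lambda)/12$. Otherwise take
\[
k=\Big\lfloor\min\Big\{N,\log_4\frac{B'^2}{36N}\Big\}\Big\rfloor\ge1,\qquad q=\frac Nk.
\]
Then \eqref{eq:kq} holds, and $k\sqrt q=\sqrt{Nk}=\Omega(\rho(N,\epsilon\Lambda))$.
\end{proof}

In this network $\sum_h\mu_{rh}^2\le\Lambda^2/H$, which can be made arbitrarily small. Taking $\epsilon=1$ gives the main result: \emph{for equal sizes and any $0<\sigma\le1$, the optimal randomized competitive ratio is $\Theta(\rho(N,\Lambda))$.}

The formula also tells how long a forecast must be to matter. For $W\le\max_h\tau_h/B^2$, the ratio is $\Theta(B)$, just as for $W=1$. It becomes constant when $W$ is a constant fraction of $\max_h\tau_h$.

\section{Performance Evaluation}
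Our evaluation is analytical. We compare the ratio above with that of homogeneous networks, of deterministic algorithms, and of networks with concentrated contacts. Sizes are equal throughout. Whenever the helpers share a cost function $F$, we normalize $F(1)=1$. The lower bounds use rounds placed $W$ slots apart, as before. They are trivial for $N=1$, so their proofs assume $N=\tau/W$.

\begin{theorem}\label{th:hom}
Let the helpers be identical, with all $\mu_{rht}=\mu\le1$ and $\Lambda=H\mu\ge2$. Put $M=\min\{N,\Lambda\}$. A deterministic algorithm has ratio $O(1+\ln M)$. For a suitable cache size $s$ and library size $C$, every randomized algorithm has ratio $\Omega(1+\ln M)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We now index the variables by \emph{levels} $i=(c,j)$, $1\le j\le H$, with $b_i=1$ and $\tau_i=\tau$. The number of holders of $c$ is $y_{ct}=\sum_jx_{cjt}$. Define the affine function
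\[
L(x)=\sum_{r,c,t}w_{rct}\Big[e^{-\Lambda}+\sum_j(e^{\mu}-1)e^{-\mu j}(1-x_{cjt})\Big].
\]
For a given $y_{ct}$, the bracket is smallest when the lowest levels are filled first. It is then the linear interpolation of $e^{-\mu y}$ between integers. So $L(x)$ bounds the downloading cost of the counts $y$ from above. Let $x^*$ fill the lowest levels according to the counts of an optimal schedule. Then $L(x^*)+A(x^*)/2\le\OPT$.

Put $\theta=1/(4M)$, $\zeta=0$, and $Y_i=1+\theta-z_i$. Primes denote the previous frame. In frame $k$, minimize
\[
L_k(z+u)+P(z,u)+\sum_i\KL(Y_i,Y_i')
\]
subject to $z,u\ge0$, $z_i+u_{it}\le1$, and $\sum_i(z_i+u_{it})\le sH$. As in paging \cite{BBN}, the update acts on the missing fractions. Denote the three attained values by $L_k,P_k,R_k$.

Let $v_i=\ln((1+\theta)/Y_i)\in[0,\ln(1+1/\theta)]$. Optimality in the direction of $(z^{*k},u^{*k})$ gives
\begin{multline*}
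L_k+P_k+R_k\le L_k(x^*)+P(z^{*k},u^{*k})\\
+\sum_i\big[(z_i^{*k}-1-\theta)(v_i-v_i')+z_i-z_i'\big].
\end{multline*}
Since $z_i\le(1+\theta)v_i$, telescoping and \eqref{eq:split} yield
\begin{equation}\label{eq:homsum}
\sum_k(L_k+P_k+R_k)=O(1+\ln M)\cdot\OPT.
\end{equation}

It remains to pay for the rises of $z$. Let $U=\{i:z_i>z_i'\}$. For $i\in U$, multiply both $1-z_i$ and all $u_{it}$ by $1+\varepsilon$. For small $\varepsilon>0$ this is feasible, and it raises $L_k+P_k$ by a factor of at most $1+\varepsilon$. Optimality therefore implies
\[
\sum_{i\in U}(1-z_i)\ln(Y_i'/Y_i)\le L_k+P_k.
\]
Let $\hat z_i=\min\{z_i,1-3\theta\}$. For $i\in U$ we use the identity
\[
z_i-z_i'=\KL(Y_i,Y_i')+Y_i\ln(Y_i'/Y_i).
\]
If $1-z_i\ge\theta$, then $Y_i\le2(1-z_i)$. If not, $\hat z_i$ can rise only when $Y_i'>4\theta>2Y_i$. In that case the last term is at most $(z_i-z_i')\ln2$, so $z_i-z_i'\le4\KL(Y_i,Y_i')$. Altogether,
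\[
\sum_i(\hat z_i-\hat z_i')^+\le4(L_k+P_k+R_k).
\]

The remainder satisfies $z_i-\hat z_i\le3\theta z_i\le z_i/M$. If $M=N$, output $z+u$. Writing the remainder anew in each frame then costs at most $(W/\tau)\sum_iz_i\le P_k$. Otherwise $M=\Lambda$, and we output $\hat z+u$. This lowers each exponent by at most $1$.

Finally, apply Lemma~\ref{le:round} to the output counts with $Q=H$, taking the helpers themselves as the caches. Each exponent falls by at most $2\mu\le2$. Lemma~\ref{le:affine} and \eqref{eq:homsum} give the upper bound.

\emph{Lower bound.} This is a halving version of the paging argument in \cite{Fiat}. Assume $M\ge4$, and let $n$ be the largest integer with $2n2^n\le M$. The contents are the $C=2^n$ binary strings of length $n$, and $s=C-1$. Each phase has $n$ rounds and a uniformly random secret content. Round $j$ has demand $w=He^\Lambda/(nC)$ for every content that differs from the secret within the first $j$ bits.

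Offline, every helper holds everything except the secret. Apart from the first filling, a phase adds at most $H+HCn/N\le2H$ to $A$ and at most $H$ to $D$. It therefore costs at most $5H$.

The \emph{deficit} of a content is the number of helpers lacking it. The deficits sum to at least $H$. Let $d_j$ be the algorithm's expected total deficit on the contents requested in round $j$, with $d_0=0$. The expected downloading cost of that round is at least $we^{-\Lambda}\mu d_j\ge2d_j$. Each content not yet requested in the phase is requested in round $j$ with probability $\frac12$, independently of the holdings at the previous round. So the expected number of new copies is at least $(H-d_{j-1})/2-d_j$. Summing over $j$, a phase costs at least $nH/2$, and the ratio is at least $n/10$.
\end{proof}

The logarithmic ratio survives if the rates lie in $[(1-1/\Lambda)\mu,\mu]$, since every cost then changes by a factor of at most $e$. By Theorem~\ref{th:lower}, it does not survive any fixed relative spread $\epsilon>0$ as $N$ and $\Lambda$ grow.

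\begin{theorem}\label{th:need}
Fix any common $F$, any $W$, and $\Lambda\ge2$. The following worst-case bounds hold for known, time-invariant rates.
\begin{enumerate}
\item Every deterministic algorithm has ratio $\Omega(\min\{N,e^{\Lambda/4}\})$, even for $\sigma\le1$.
\item With $S=\min\{\sigma^2,\Lambda\}$, every randomized algorithm has ratio $\Omega(\min\{N,e^{S/576}\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both constructions have $s_h=1$ and two contents, $0$ and $1$.

1) Take $H$ even and large. For each set of $H/2$ helpers, one requester meets exactly these helpers, with $\mu=2\Lambda/H$. In each round, choose a content that $H/2$ helpers lacked at the previous round. Their requester has demand $He^{\Lambda/4}$ for it. The algorithm either begins $H/8$ new copies or pays at least $H$ for downloading.

Now consider a uniformly random fixed placement. By Hoeffding's lemma, its expected downloading cost per round is at most $2He^{-\Lambda/4}$. By Lemma~\ref{le:affine}, its copies cost at most $2H/N$ per round, apart from the first filling. The bound follows.

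2) Let $k=\lfloor S/192\rfloor$, which we may assume positive, and let $n=\lfloor\min\{N,e^{k/3}\}\rfloor$. By the Gilbert--Varshamov bound, there is a binary linear code with $n$ input bits, length $O(n)$, and distance $\Omega(n)$. Compute it by a circuit with $O(n^2)$ binary gates, and duplicate each output $n$ times. Express the gates by clauses with at most three literals. Give each variable $v$ a twin $v'$, add the clauses $v\vee v'$ and $\bar v\vee\bar v'$, and replace the negative literals of the gate clauses by twins.

The resulting formula has $\Theta(n^2)$ variables and clauses, and the literals of each clause have the same sign. Every input extends to a satisfying assignment. Two satisfying assignments with different inputs differ in a constant fraction of the variables.

Give each variable its own bundle of $3k$ helpers. Call the literal $v$ true if more than $2k$ helpers of the bundle hold content $1$. Call $\bar v$ true if more than $2k$ hold content $0$. A clause has one requester for each way of choosing $k$ helpers from each of its bundles, hence at most $512^k$ requesters. Each meets the chosen helpers with $\mu=8$, which respects the bounds $\Lambda$ and $\sigma$. To \emph{pose} a clause is to give each of its requesters demand $H$, for content $1$ if the clause is positive and for content $0$ otherwise.

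A phase has $n$ rounds and a uniformly random secret input $\xi$. Round $j$ poses the whole formula and the unit clause that sets input $j$ to $\xi_j$. Offline, the bundles follow the assignment extending $\xi$. A posed clause then costs at most $512^ke^{-8k}H\le e^{-k}H$. So a phase costs at most $2H+O(n^3e^{-k}H)=O(H)$.

Online, a posed clause without a true literal costs at least $H$, because one of its requesters meets no holder. If all posed clauses have true literals, the twin clauses ensure that the holdings define a complete satisfying assignment. With probability at least $\frac12$, the unit clause of round $j$ had no true literal at the previous round. In that event, either one of the two rounds costs at least $H$, or their assignments have different inputs. In the latter case, a constant fraction of the bundles have each begun more than $k$ new copies. A phase therefore has expected cost $\Omega(nH)$.
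\end{proof}

Both bounds are tight up to constant factors and the constants in the exponents. Caching nothing has ratio at most $e^\Lambda$. Solving each frame exactly in binary variables has ratio $O(N)$, by the argument for \eqref{eq:frames}. Both algorithms are deterministic, although the second need not be efficient. Together with Theorems~\ref{th:upper} and~\ref{th:lower}, this shows that for every $\sigma$ the optimal randomized ratio lies between
\[
\Omega\big(\min\{N,\rho+e^{S/576}\}\big)\quad\text{and}\quad O\big(\min\{N,\rho+e^{S}\}\big).
\]

\section{Conclusions}
We have determined, up to an absolute constant, the worst-case cost of not knowing the future in retention-aware caching with mobile helpers, for equal content sizes and well-spread contacts. It depends only on the number of contacts per slot and on the break-even retention time relative to the forecast window. For large $N$, it is $\Theta(\ln\Lambda)$ in homogeneous networks and $\Theta(\Lambda/\ln\Lambda)$ in heterogeneous ones. Three questions remain open: the leading constants, the exact exponent for concentrated contacts, and whether small caches with unequal content sizes need the spare room in Theorem~\ref{th:upper}.

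\end{document}
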